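\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\;sup}
\DeclareMathOperator*{\essinf}{ess\;inf}
\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}

\title{A sharp mean-reversion threshold for robust forward investment
and long-run growth in stochastic factor models}
\author{Claude}
\date{Autonomous unpublished manuscript}
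\maketitle

\begin{abstract}
This paper determines how much mean reversion is needed for an ergodic BSDE to
describe long-run investment under drift uncertainty. We consider power utility
with exponent $\delta\in(0,1)$, convex constraints, a convex compact set of
scenarios, and a factor with constant invertible volatility of operator norm at
most one. Suppose that, in every scenario, the market price of risk is bounded
by $K$ and the inward drift of the factor at infinity is at least $a>0$. Each of
the following holds in all such models if and only if
$a\geq K\sqrt\delta/(1-\sqrt\delta)$: the value of the ergodic risk-sensitive
game is the growth rate of the finite horizon robust values; these values,
discounted, converge to a robust forward performance process; the finite horizon
optimal portfolios converge. Everywhere below the threshold we construct
five-factor markets, with smooth bounded coefficients and arbitrarily small
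uncertainty, in which the growth rate of the robust values exists and is strictly
smaller than the lower value of the game. The positive part answers, on bounded
time intervals, a question of Li, Li and Liang about the convergence of optimal
strategies.
\end{abstract}

\section{Introduction}

The purpose of this paper is to find the limits of the ergodic approach to robust
long-run investment. Forward performance processes were introduced by Musiela and
Zariphopoulou (see \cite{MZ}). They were extended to model uncertainty in
\cite{KOZ} and represented through ergodic backward stochastic differential
equations (BSDE) in \cite{LZ}. Li, Li and Liang \cite{LLL} brought these two
developments together. From a Markovian solution $(y,z,\lambda)$ of an ergodic
BSDE they construct the robust forward performance process
$\delta^{-1}x^\delta e^{y(V_t)-\lambda t}$, where $V$ is the stochastic factor.
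They show that $\lambda$ is the value of the game between the investor and the
market with payoff
\[
\cJ(\pi,u)=\limsup_{T\to\infty}\frac1T\ln E_{\PP^u}[(X^\pi_T)^\delta],
\]
where $X^\pi$ is the wealth and $\PP^u$ the model chosen by the market. They also
show that the robust expected utility $w_T$ for the horizon $T$ is asymptotic to
a constant multiple of $x^\delta e^{y(v)+\lambda T}$. They leave open whether the
optimal strategies converge.

These results require a dissipative factor drift, with a dissipativity constant
$C_\eta$ that is large relative to the other data. The result on the game also
requires a bounded constraint set and feedback controls. Since dissipativity is
introduced to make the factor ergodic, one might expect exponential ergodicity in
every scenario to be enough. We show that it is not, and we find the exact amount
of mean reversion that is needed.

Normalize the factor volatility to have operator norm at most one. Let $K$ bound
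the market price of risk, and let $a>0$ bound from below the inward drift of the
factor at infinity, both uniformly over the scenarios. Our main result, Theorem
\ref{main}, states that
\begin{equation}\label{threshold}
a\geq c_\delta K,\qquad c_\delta:=\frac{\sqrt\delta}{1-\sqrt\delta},
\end{equation}
is necessary and sufficient for each of three conclusions to hold in all models
with these bounds: the identification of the game value, the asymptotics of
$w_T$, and the convergence of optimal portfolios. We work with locally Lipschitz
coefficients and admit all locally square integrable portfolios. In this setting
every $C_\eta>0$ suffices.

The main contribution lies in the examples. For each $a<c_\delta K$ we construct
a five-factor market and a bounded feedback portfolio $\pi^0$ such that
\begin{equation}\label{gap}
\inf_u\cJ(\pi^0,u)>\lim_{T\to\infty}\frac1T\ln w_T .
\end{equation}
Thus the market can hold every investor to a certain growth rate at any given
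horizon, but no single model comes close to doing so at all large horizons. In
particular, there is no asymptotic worst-case model in the sense of Knispel
\cite{Kn}. Inequality \eqref{gap} is impossible without uncertainty. In our
examples the uncertainty can be arbitrarily small, and it concerns only one
untraded source of noise. We also give a simpler three-factor example whose drift
satisfies the dissipativity inequality with $C_\eta=0$. There the gap fills almost
the whole range allowed by the extreme values of the market price of risk.

The constant in \eqref{threshold} has a financial meaning. Expected utility is
governed by the dynamics of the factor under a measure weighted by wealth. The
myopic part of the portfolio can add an outward drift $\delta K/(1-\delta)$ to
these dynamics. We show that the hedging part can add almost
$\sqrt\delta K/(1-\delta)$ more, even when it is the gradient of a
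\emph{bounded} function. The sum of these two numbers is $c_\delta K$.

We now describe the closest earlier work. Knispel \cite{Kn} treats robust long-run
growth with one factor by duality. Biswas and Saha \cite{BS} solve ergodic
risk-sensitive games with compact action sets, under a Lyapunov condition whose
rate dominates the running payoff; see \cite{BB} for a survey. Convergence in
large time is proved in \cite{HMR} for Lipschitz drivers and in \cite{IS,RX} for
convex quadratic Hamiltonians. Our Hamiltonian is neither Lipschitz nor convex,
but the sufficiency proof follows the pattern of this literature: Lyapunov
functions, compactness and the strong maximum principle. Without uncertainty,
Guasoni and Robertson \cite{GR} show that stationary portfolios can fail to be
optimal in the long run, and they find sharp parameter conditions in particular
models. Lemma \ref{gauge} below is a version of their finite horizon bounds.
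Finally, it is known in deterministic dynamic programming that limits of finite
horizon values can differ from long-run values when good plans depend on the
horizon \cite{LS,MS}. We borrow that idea. What is new here is its realization by
a nondegenerate diffusion that is exponentially stable in every scenario, all the
way up to the exact constant \eqref{threshold}.

Section \ref{model} presents the model and the main result. Sections
\ref{forward} and \ref{classical} prove that \eqref{threshold} is sufficient.
Section \ref{examples} contains the examples and can be read directly after
Section \ref{model}. Section \ref{conclusion} concludes.

\section{The factor model with uncertainty and the main result}\label{model}

Let $W$ be a $d$-dimensional Brownian motion under $\PP$, with its augmented
filtration. Fix $\delta\in(0,1)$, and write $q=\delta/(1-\delta)$ and
$\jb v=\sqrt{1+|v|^2}$. As in \cite{LLL}, the factor and the wealth satisfy
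\[
dV_t=\eta(V_t)dt+\kappa\,dW_t,\qquad
dX^\pi_t=X^\pi_t\,\pi_t\cdot(\theta(V_t)dt+dW_t),
\]
with $V_0=v\in\R^d$ and $X^\pi_0=x>0$. The portfolio $\pi$ is progressively
measurable, takes values in a closed convex set $\Pi\ni0$, and satisfies
$\int_0^T|\pi_t|^2dt<\infty$ a.s.\ for all $T$. A scenario $u$ is a progressively
measurable process with values in a nonempty convex compact set $U\subset\R^d$.
It defines $\PP^u$ on each $\mathcal F_T$ by the density
$\mathcal E(\int u\cdot dW)_T$, and $W^u=W-\int u\,dt$ is a Brownian motion under
$\PP^u$. We put $K_u=\max_{u\in U}|u|$.

\begin{definition}
For $a,K>0$, the class $\MM(a,K)$ consists of the models, in any dimension $d$,
that satisfy the following conditions.

\noindent{\rm(H1)} The functions $\eta$ and $\theta$ are locally Lipschitz. The
constant matrix $\kappa$ is invertible and has operator norm at most one.

\noindent{\rm(H2)} $|\theta(v)+u|\leq K$ for all $v\in\R^d$ and $u\in U$.

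\noindent{\rm(H3)} $\displaystyle\limsup_{|v|\to\infty}\,\max_{u\in U}\,
(\eta(v)+\kappa u)\cdot\frac{v}{|v|}\leq-a$.
\end{definition}

By (H3), $V$ does not explode, and $e^{p\jb v}$ is, for small $p>0$, a geometric
Lyapunov function common to all scenarios. So $V$ is exponentially ergodic under
every stationary feedback scenario. The condition
\begin{equation}\label{diss}
(\eta(v)-\eta(\bar v))\cdot(v-\bar v)\leq-C_\eta|v-\bar v|^2
\end{equation}
of \cite{LLL}, with any $C_\eta>0$, implies (H3) for every $a$.

The robust expected utility is
\[
w_T(x,v)=\sup_\pi\inf_uE_{\PP^u}[(X^\pi_T)^\delta/\delta].
\]
The lower and upper values of the ergodic game are
\[
\underline\Lambda=\sup_\pi\inf_u\cJ(\pi,u),\qquad
\overline\Lambda=\inf_u\sup_\pi\cJ(\pi,u).
\]
A progressively measurable field $\mathbf U(x,t)$, strictly increasing and
strictly concave in $x$, is a \emph{robust forward performance process} if
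\[
\esssup_\pi\essinf_uE_{\PP^u}[\mathbf U(X^\pi_s,s)\,|\,\mathcal F_t,X^\pi_t=x]
=\mathbf U(x,t),\qquad s\geq t\geq0 .
\]

\subsection{The finite horizon problem}

In this subsection the model belongs to some class $\MM(a,K)$. Set
\begin{align*}
F(v,z,\pi,u)&=-\tfrac12\delta(1-\delta)|\pi|^2+\delta\pi\cdot(\theta(v)+z+u)
+z\cdot u+\tfrac12|z|^2,\\
G(v,z)&=\min_{u\in U}\max_{\pi\in\Pi}F(v,z,\pi,u).
\end{align*}
The function $F$ has a Borel saddle point $(\pi^*(v,z),u^*(v,z))$; see
\cite[Section 3]{LLL}. The map $\pi^*$ is continuous, since it is the unique
maximizer of the strongly concave function $\min_uF$. The function $G$ is locally
Lipschitz, and
\begin{equation}\label{FG}
G(v,z)\geq\min_{u\in U}z\cdot u+\tfrac12|z|^2,\qquad
F\leq\tfrac q2(K+|z|)^2+z\cdot u+\tfrac12|z|^2 .
\end{equation}
In particular, $0\leq G(v,0)\leq\bar g:=qK^2/2$. Define
\[
\cL\phi=\tfrac12\mathrm{Tr}(\kappa\kappa^\top\nabla^2\phi)+\eta\cdot\nabla\phi,
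\qquad \cH[\phi]=\cL\phi+G(v,\kappa^\top\nabla\phi).
\]

We use two classical facts about the equations $\phi_t=\cH[\phi]$ and
$\rho\phi=\cH[\phi]$, $0<\rho\leq1$, which are semilinear with quadratic growth
in the gradient (\cite[Chapter V]{LSU}, \cite{AC}). First, on a ball, the problem
with zero data has a solution between any ordered pair of smooth sub- and
supersolutions. Second, on compact sets, the H\"older norms of $\nabla\phi$,
$\nabla^2\phi$ and $\phi_t$ are controlled by the oscillation of $\phi$ on a
neighbourhood, together with a bound on $\rho\phi$ in the elliptic case. For zero
initial data these estimates hold up to $t=0$.

\begin{lemma}\label{harnack}
For each $r>0$ there is $C_r$ such that every $\phi\in C^2(\R^d)$ with
$0\leq\cH[\phi]\leq\bar g$ satisfies $\osc_{B_r}\phi\leq C_r$, where
$B_r=\{|v|\leq r\}$.
\end{lemma}

\begin{proof}
By \eqref{FG}, $\frac14|z|^2-C\leq G\leq\frac m2|z|^2+C$ for some $m,C>0$. Hence
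$\cL e^{\phi/2}\leq C'e^{\phi/2}$ and $\cL e^{m\phi}\geq-C'e^{m\phi}$. The weak
Harnack inequality \cite[Theorem 9.22]{GT}, applied to $e^{\phi/2}$, gives
\[
\int_{B_{2r}}e^{s\phi}\leq C''\inf_{B_{2r}}e^{s\phi}
\]
with $s>0$ and $C''$ independent of $\phi$. The local maximum principle
\cite[Theorem 9.20]{GT}, applied to $e^{m\phi}$ with exponent $s/m$, gives
$\sup_{B_r}e^{s\phi}\leq C'''\int_{B_{2r}}e^{s\phi}$.
\end{proof}

\begin{lemma}\label{finite}
We have $w_T(x,v)=\delta^{-1}x^\delta e^{f(T,v)}$, where $f$ is a classical
solution of
\[
f_t=\cH[f],\qquad f(0,\cdot)=0,
\]
with $0\leq f_t\leq\bar g$. An optimal portfolio is
\[
\pi^T_t=\pi^*(V_t,Z^T_t),\qquad Z^T_t=\kappa^\top\nabla f(T-t,V_t).
\]
The functions $f(T+\cdot,\cdot)-f(T,0)$, $T\geq2$, are relatively compact in
$C^{1,2}([-1,0]\times B_r)$ for every $r$.
\end{lemma}

\begin{proof}
Solving on expanding balls between $0$ and $\bar gt$ gives a solution with
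$0\leq f\leq\bar gt$. Fix $s\geq0$. Under $\PP^u$, the process
$(X^\pi_t)^\delta e^{f(T+s-t,V_t)}$ has drift equal to itself times $F-G$,
evaluated at $z=\kappa^\top\nabla f(T+s-t,V_t)$. If the market uses the feedback
$u^*$, it is a positive local supermartingale. If the investor uses the feedback
$\pi^*$, it is a local submartingale.

This process is bounded by a multiple of $\sup_{t\leq T}(X^\pi_t)^\delta$, which
is $\PP^u$-integrable. Indeed, $X^\pi$ is a positive local martingale under the
measure with $\PP$-density $\mathcal E(-\int\theta\cdot dW)_T$. Its supremum
therefore has all moments of order less than one under that measure, and the
density of $\PP^u$ with respect to that measure has all moments. It follows that
\[
x^\delta e^{f(T+s,v)}=\sup_\pi\inf_uE_{\PP^u}[(X^\pi_T)^\delta e^{f(s,V_T)}],
\]
and that the feedback $\pi^*$ attains the supremum. The case $s=0$ identifies
$w_T$. Since $0\leq f(s,\cdot)\leq\bar gs$, we also get $0\leq f_t\leq\bar g$.
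Lemma \ref{harnack} and the interior estimates now give the compactness.
\end{proof}

\subsection{The threshold}

We consider three properties of a model, each required for all $(x,v)$.

\medskip
\noindent(P1) $\underline\Lambda=\overline\Lambda
=\limsup_{T\to\infty}T^{-1}\ln w_T(x,v)$.

\smallskip
\noindent(P2) There is a robust forward performance process
$\mathbf U(x,t)=\delta^{-1}x^\delta e^{y(V_t)-\lambda t}$ such that
$e^{-\lambda T}w_T(x,v)\to\mathbf U(x,0)$ as $T\to\infty$.

\smallskip
\noindent(P3) The initial optimal portfolio $\pi^T_0$ converges as $T\to\infty$.

\begin{theorem}\label{main}
Let $a,K>0$. Each of {\rm(P1)}, {\rm(P2)} and {\rm(P3)} holds for every model in
$\MM(a,K)$ if and only if $a\geq c_\delta K$.
\end{theorem}

Sufficiency follows from Theorems \ref{thforward} and \ref{thconv}, and necessity
from Theorem \ref{modelII}.

\section{Power robust forward performance processes and the ergodic game}
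\label{forward}

In this section and the next, the model belongs to $\MM(a,K)$ with
$a\geq c_\delta K$. The threshold enters only through the following computation.
For $p>0$, \eqref{FG} and (H3) give
\begin{equation}\label{square}
\begin{aligned}
&\limsup_{|v|\to\infty}\ \max_{\pi,u}
\big\{\cL(p\jb v)+F(v,p\kappa^\top\nabla\jb v,\pi,u)\big\}\\
&\qquad\leq-c_\delta Kp+\frac q2(K+p)^2+\frac{p^2}2
=\frac{(p-\sqrt\delta K)^2}{2(1-\delta)} .
\end{aligned}
\end{equation}
Given a constant $\lambda$, introduce the linear operators
\[
\cA^{\pi,u}\phi=\cL\phi+(\delta\pi+u)\cdot\kappa^\top\nabla\phi
+(F(v,0,\pi,u)-\lambda)\phi .
\]
Under $\PP^u$, the drift of $e^{-\lambda t}(X^\pi_t)^\delta\phi(V_t)$ is
$e^{-\lambda t}(X^\pi_t)^\delta\cA^{\pi_t,u_t}\phi(V_t)$. Moreover,
\[
\cA^{\pi,u}e^\phi
=e^\phi\big(\cL\phi+F(v,\kappa^\top\nabla\phi,\pi,u)-\lambda\big).
\]

\begin{lemma}\label{ergodic}
Suppose that $G(\cdot,0)\not\equiv0$. Then there are $\lambda>0$ and
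$y\in C^2(\R^d)$ with $\cH[y]=\lambda$. Furthermore, there are $p,C_0>0$ and a
closed ball $B$ such that $h=e^y$ and $\Psi=e^{p\jb v}$ satisfy $h=o(\Psi)$ at
infinity and
\begin{equation}\label{lyap}
\max_{\pi,u}\cA^{\pi,u}\Psi<-\tfrac\lambda2\Psi+C_0h\mathbf 1_B .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Solving on expanding balls, we obtain $y_\rho$ with
$\rho y_\rho=\cH[y_\rho]$ and $0\leq\rho y_\rho\leq\bar g$. By Lemma
\ref{harnack}, along a sequence $\rho\downarrow0$ we have
$\rho y_\rho(0)\to\lambda\geq0$ and $y_\rho-y_\rho(0)\to y$ in $C^2_{loc}$. Thus
$\cH[y]=\lambda$.

\emph{Step 2.} Suppose that $\lambda=0$. By \eqref{FG} and (H3), there is a
closed ball $B'$ outside which $\cH[-s\jb\cdot]\geq sa/2$ for all $s>0$. Let
$\hat v$ minimize $y_\rho+s\jb\cdot$. If $\hat v\notin B'$, then
\[
\rho y_\rho(0)\geq\rho y_\rho(\hat v)=\cH[y_\rho](\hat v)\geq sa/2,
\]
which is false for small $\rho$. Letting $\rho\to0$ and then $s\to0$, we find
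that $y$ attains its global minimum in $B'$. Since
$\cL y-K_u|\kappa^\top\nabla y|\leq0$, the strong maximum principle shows that
$y$ is constant. Then $G(\cdot,0)\equiv0$, a contradiction. So $\lambda>0$.

\emph{Step 3.} Put $p_0=\sqrt\delta K$, and choose $p>p_0$ for which the right
side of \eqref{square} is less than $\lambda/2$. Let $B$ be a closed ball outside
which the maximum in \eqref{square} is less than $\lambda/2$ for both $p_0$ and
$p$. Then \eqref{lyap} holds for large $C_0$. If $y_\rho-p_0\jb\cdot$ attains its
maximum at $\hat v\notin B$, then
$\rho y_\rho(0)\leq\rho y_\rho(\hat v)\leq\lambda/2$, which is false for small
$\rho$. Hence $y\leq C+p_0\jb\cdot$, and so $h=o(\Psi)$.
\end{proof}

If $G(\cdot,0)\equiv0$, we set $y=0$ and $\lambda=0$. In both cases
$Y_t=y(V_t)$ and $Z_t=\kappa^\top\nabla y(V_t)$ solve the ergodic BSDE
\[
dY_t=(\lambda-G(V_t,Z_t))dt+Z_t\cdot dW_t .
\]
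We do not need, and do not claim, that $Z$ is bounded or that the solution is
unique.

\begin{theorem}\label{thforward}
Let the model belong to $\MM(a,K)$ with $a\geq c_\delta K$. Then
$\mathbf U(x,t)=\delta^{-1}x^\delta e^{y(V_t)-\lambda t}$ is a robust forward
performance process. The controls $\pi^*_t=\pi^*(V_t,Z_t)$ and
$u^*_t=u^*(V_t,Z_t)$ satisfy
\[
\cJ(\pi,u^*)\leq\lambda\leq\cJ(\pi^*,u)\qquad\text{for all }\pi,u .
\]
In particular, $\underline\Lambda=\overline\Lambda=\lambda$.
\end{theorem}

\begin{proof}
If $G(\cdot,0)\equiv0$, then $\pi^*=0$ and every $(X^\pi)^\delta$ is a
$\PP^{u^*}$-supermartingale, which gives the result. Otherwise, let
$0\leq\epsilon\leq\lambda/(2C_0)$. The saddle point property gives
$\cA^{\pi,u^*}h\leq0\leq\cA^{\pi^*,u}h$. Together with \eqref{lyap}, this yields
\begin{align*}
\cA^{\pi,u^*}(h+\epsilon\Psi)&\leq\epsilon C_0(h+\epsilon\Psi),\\
\cA^{\pi^*,u}(h-\epsilon\Psi)&\geq-\epsilon C_0(h-\epsilon\Psi).
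\end{align*}
By the first inequality,
$e^{-(\lambda+\epsilon C_0)t}(X^\pi_t)^\delta(h+\epsilon\Psi)(V_t)$ is a
$\PP^{u^*}$-supermartingale. For $\epsilon=0$ this is the inequality ``$\leq$''
in the forward property. For $\epsilon>0$ it gives
$\cJ(\pi,u^*)\leq\lambda+\epsilon C_0$, because $\Psi\geq1$.

For $\epsilon>0$, the function $h_\epsilon=(h-\epsilon\Psi)^+$ has compact
support. Apply the second inequality from time $t$ until $V$ leaves
$\{h_\epsilon>0\}$. On this interval $\pi^*$ is bounded, so
\[
E_{\PP^u}[(X^{\pi^*}_s)^\delta h_\epsilon(V_s)\,|\,\mathcal F_t]
\geq e^{(\lambda-\epsilon C_0)(s-t)}(X^{\pi^*}_t)^\delta h_\epsilon(V_t).
\]
Letting $\epsilon\downarrow0$ completes the forward property. Since $h_\epsilon$
is bounded and $h_\epsilon(v)>0$ for small $\epsilon$, we also obtain
$\cJ(\pi^*,u)\geq\lambda-\epsilon C_0$. Finally, let $\epsilon\downarrow0$ in the
two bounds on $\cJ$.
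\end{proof}

\section{Connection with classical expected utility for long horizons}
\label{classical}

\begin{theorem}\label{thconv}
Let the model belong to $\MM(a,K)$ with $a\geq c_\delta K$. After adding a
constant to $y$, we have $f(T,\cdot)-\lambda T\to y$ in $C^2_{loc}$ as
$T\to\infty$. Consequently $e^{-\lambda T}w_T(x,v)\to\mathbf U(x,0)$ and, for
every $s>0$,
\[
\lim_{T\to\infty}\ \sup_{t\leq s}\big(|Z^T_t-Z_t|+|\pi^T_t-\pi^*_t|\big)=0
\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
If $G(\cdot,0)\equiv0$, then $w_T=x^\delta/\delta$ by Theorem \ref{thforward},
so $f\equiv0$. Otherwise, put $H=e^{f-\lambda t}$. Then $H_t=\cA H$, where
$\cA\phi=\min_u\max_\pi\cA^{\pi,u}\phi$ at points where $\phi>0$.

\emph{Step 1.} Let $t_0,\alpha\geq0$ and $\beta>0$. Write
$\beta_t=\beta e^{-\lambda(t-t_0)/2}$ and $C_1=2C_0/\lambda$. We claim the
following for $t\geq t_0$.

(a) If $H(t_0)<\alpha h+\beta\Psi$, then
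$H(t)<(\alpha+C_1(\beta-\beta_t))h+\beta_t\Psi$.

(b) If $H(t_0)>\alpha h-\beta\Psi$ and $\alpha\geq C_1\beta$, then
\[
H(t)>(\alpha-C_1(\beta-\beta_t))h-\beta_t\Psi .
\]

(c) If $H(t_0)<\alpha h+\beta\Psi$ and $H\leq\alpha h$ on $[t_0,\infty)\times B$,
then $H(t)<\alpha h+\beta_t\Psi$.

Denote the asserted bound by $\phi$. On bounded time intervals $H$ is bounded,
and $h=o(\Psi)$. So if the claim fails, there is a first time at which $H$
touches $\phi$ at some point. In case (c) this point lies outside $B$. In cases
(a) and (c), the touching gives $\phi_t\leq H_t=\cA H\leq\cA\phi$, whereas
$\cA^{\pi,u^*}h\leq0$ and \eqref{lyap} give $\cA\phi<\phi_t$. In case (b), the
touching gives $\phi_t\geq\cA\phi$, whereas $\cA^{\pi^*,u}h\geq0$ and
\eqref{lyap} give $\cA\phi>\phi_t$. This proves the claim.

\emph{Step 2.} Take $t_0=0$. Apply (a) with $\alpha=0$ and $\beta=1$, and apply
(b) with $\alpha=2C_1\beta$ and $\beta$ small. This shows that
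\[
A:=\limsup_{t\to\infty}\ \max_B\frac{H(t,\cdot)}h\in(0,\infty).
\]
By (c) with $\alpha>A$ and $t_0,\beta$ large, $\limsup_tH(t,v)\leq Ah(v)$ for
all $v$.

Choose $T_j\to\infty$ along which the upper limit defining $A$ is attained. By
Lemma \ref{finite}, a subsequence of $\ln H(T_j+\cdot,\cdot)$ converges on
$[-1,0]\times\R^d$ to a solution $\bar f$ of $\bar f_t=\cH[\bar f]-\lambda$. We
have $\bar f\leq y+\ln A$, with equality somewhere on $\{0\}\times B$. The
difference $\bar f-y$ solves a linear parabolic equation with locally bounded
drift. The strong maximum principle therefore gives $\bar f(0,\cdot)=y+\ln A$.

Thus $H(T_j,\cdot)\to Ah$ locally uniformly. For small $\beta>0$ the function
$Ah-\beta\Psi$ is negative outside a compact set, so $H(T_j)>Ah-\beta\Psi$ for
large $j$. By (b), $\liminf_tH(t,v)\geq(A-C_1\beta)h(v)$. Hence
$H(t,\cdot)\to Ah$. The remaining assertions follow from the compactness in Lemma
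\ref{finite} and the continuity of $\pi^*$.
\end{proof}

\begin{remark}\rm
The question in \cite[Section 6]{LLL} concerns the strategies
$\mathrm{Proj}_\Pi((\theta(V_t)+Z^T_t+u_t)/(1-\delta))$. By Theorem \ref{thconv},
they converge a.s.\ on bounded time intervals, uniformly in $u$.

The statement $E_\PP\int_0^T|Z^T_t-Z_t|^2dt\to0$ proposed there is false unless
$y$ is constant. Indeed, under \eqref{diss} with $C_\eta>0$, the law of $V_t$
converges to a measure $\mu$ with full support. By Fatou's lemma, the lower limit
of the contribution of $[T-1,T]$ is at least
\[
\int_0^1\!\!\int|\kappa^\top\nabla(f(s,\cdot)-y)|^2d\mu\,ds .
\]
If this vanishes, then $f(s,\cdot)-y$ is constant for each $s\in(0,1)$. Letting
$s\to0$ shows that $y$ is constant.
\end{remark}

\section{Examples}\label{examples}

We first isolate a mechanism that produces the gap \eqref{gap}, and then realize
it in two markets. Throughout this section $\kappa$ is the identity, and $\eta$
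and $\theta$ are bounded and Lipschitz.

\subsection{A criterion for the gap}

The first lemma adapts the finite horizon bounds of \cite{GR} to a trial function
$y_0$ that need not solve the ergodic equation.

\begin{lemma}\label{gauge}
Let $\Pi$ be a linear subspace orthogonal to $U$. Let $y_0\in C^2_b(\R^d)$, and
suppose that $\theta$ and $\nabla y_0$ take values in $\Pi$. Set
\begin{equation}\label{bg}
\begin{gathered}
\pi^0=\frac{\theta+\nabla y_0}{1-\delta},\qquad b=q\theta+(1+q)\nabla y_0,\\
g=\cL y_0+b\cdot\nabla y_0+\frac q2|\theta|^2-\frac{1+q}2|\nabla y_0|^2 .
\end{gathered}
\end{equation}
Define $\QQ^u$ on $\mathcal F_T$ by
$d\QQ^u/d\PP^u=\mathcal E(\int b(V)\cdot dW^u)_T$, so that $V$ has drift
$\eta+b+u$ under $\QQ^u$. Then, for all $\pi$, $u$ and $T$,
\begin{align}
E_{\PP^u}[(X^{\pi^0}_T/x)^\delta]&\geq e^{-\osc y_0}\,
E_{\QQ^u}\big[e^{\int_0^Tg(V_t)dt}\big],\label{low}\\
E_{\PP^u}[(X^{\pi}_T/x)^\delta]&\leq e^{\osc y_0}\,
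\Big(E_{\QQ^u}\big[e^{(1+q)\int_0^Tg(V_t)dt}\big]\Big)^{1-\delta}.\label{up}
\end{align}
\end{lemma}

\begin{proof}
Let $D=\mathcal E(-\int\theta(V)\cdot dW^u)$. Since $u$ is orthogonal to $\theta$
and $\nabla y_0$, It\^o's formula gives
\begin{align*}
(X^{\pi^0}_T/x)^\delta e^{y_0(V_T)-y_0(v)}
&=\frac{d\QQ^u}{d\PP^u}\,e^{\int_0^Tg(V_t)dt},\\
D_T^{-q}e^{(1+q)(y_0(V_T)-y_0(v))}
&=\frac{d\QQ^u}{d\PP^u}\,e^{(1+q)\int_0^Tg(V_t)dt}.
\end{align*}
The first identity proves \eqref{low}. As $\pi\cdot u=0$, the process $X^\pi D$
is a $\PP^u$-supermartingale. H\"older's inequality then gives
$E_{\PP^u}[(X^\pi_T/x)^\delta]\leq(E_{\PP^u}[D_T^{-q}])^{1-\delta}$, and the
second identity proves \eqref{up}.
\end{proof}

In our markets, the pair $\xi=(V^1,V^2)$ will satisfy under $\QQ^u$ the equation
\begin{equation}\label{path}
\xi_t=\int_0^t\Big((u_s,c)-a_1\frac{\xi_s}{\jb{\xi_s}}\Big)ds+N_t,
\qquad|u_s|\leq R,
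\end{equation}
where $c>a_1>0$, the control $u$ is scalar, and $N$ is an error term. The second
coordinate escapes to infinity whatever the market does. The controls $u\equiv R$
and $u\equiv-R$ steer $\xi$ along two rays. We make investment slightly less
profitable near these rays, except on sparse segments that lie on the two rays
alternately. If the market knows the horizon, it can choose a ray with no recent
segment. If not, it must sooner or later cross a segment or change rays, and both
take a long time.

Given $\nu>0$, we call a continuous function $\xi:[0,T]\to\R^2$ a \emph{path with
defect $M\geq0$} if \eqref{path} holds with $|N_t|\leq M+\nu t$ on $[0,T]$. From
now on, $\Gamma:[0,\infty)\to[0,\infty)$ is a given nondecreasing function that
tends to infinity, as slowly as we please.

\begin{lemma}\label{corridor}
Let $0<a_1<c$, $R>0$ and $n\geq2$. There are $\nu\in(0,(c-a_1)/4]$ and a smooth
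Lipschitz function $\chi$ from $\R^2$ onto $[0,1]$ with the following properties.

\noindent{\rm i)} For each large $T$, one of the controls $u\equiv R$,
$u\equiv-R$ is such that every path on $[0,T]$ with this control and any defect
$M$ satisfies
\[
\int_0^T\chi(\xi_t)dt\leq M/\nu+\Gamma(T).
\]
\noindent{\rm ii)} For all $M$ and $T_0$ there is $T_1$ such that, for every path
on $[0,T_1]$ with defect $M$ and any control, some integer $T\in[T_0,T_1]$
satisfies
\begin{equation}\label{occ}
\int_0^T\chi(\xi_t)dt\geq(1-1/n)T-1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $\gamma=(c-a_1)/2$ and $\sigma=4(R+c)\nu/\gamma$. Choose $\nu$ so small that
\begin{equation}\label{nu}
2\nu\leq\gamma,\qquad3\sigma\leq R,\qquad
6c\sigma\,n^{1+a_1/\gamma}\leq R\gamma .
\end{equation}

\emph{Step 1. Location of a path.} Consider positive times $t\geq M/\nu$. Then
$\sup_{s\leq t}|N_s|\leq2\nu t$, so the second coordinate of $\xi$ satisfies
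\begin{equation}\label{clock}
\gamma t\leq\xi^2_t\leq2ct .
\end{equation}
Let $A_t=\exp\int_0^ta_1\jb{\xi_s}^{-1}ds$. Variation of constants gives
\[
\xi_t=\frac1{A_t}\int_0^tA_s\,(u_s,c)\,ds+N_t-\frac1{A_t}\int_0^tN_s\,dA_s .
\]
Since $A$ increases, the last two terms have total norm at most $4\nu t$. Define
\[
\ell^\pm(\xi)=R\xi^2\mp c\xi^1,\qquad
I^\pm_t=\frac c{A_t}\int_0^tA_s(R\mp u_s)ds\geq0 .
\]
Then
\begin{equation}\label{ell}
|\ell^\pm(\xi_t)-I^\pm_t|\leq4(R+c)\nu t\leq\sigma\xi^2_t .
\end{equation}
For $i=1,2$, consider the cones
$\mathcal C^\pm_i=\{\xi^2>0,\ |\ell^\pm(\xi)|\leq i\sigma\xi^2\}$. The cones
$\mathcal C^+_2$ and $\mathcal C^-_2$ are disjoint, because
$\ell^++\ell^-=2R\xi^2$. By \eqref{ell}, the control $u\equiv\pm R$ keeps $\xi_t$
in $\mathcal C^\pm_1$ for $t\geq M/\nu$.

\emph{Step 2. Changing cones is slow.} Suppose that $\xi_s\in\mathcal C^-_2$ and
$\xi_t\in\mathcal C^+_2$, where $0<s<t$ and $s\geq M/\nu$. By \eqref{clock} and
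\eqref{ell},
\[
I^+_s\geq(2R-3\sigma)\xi^2_s\geq R\gamma s,\qquad
I^+_t\leq3\sigma\xi^2_t\leq6c\sigma t .
\]
Also $I^+_t\geq I^+_sA_s/A_t\geq I^+_s(s/t)^{a_1/\gamma}$. Hence $t\geq ns$ by
\eqref{nu}. The same holds with the signs exchanged.

\emph{Step 3. Construction of $\chi$.} Let $t_1=1+1/\gamma$, and choose
$t_j\geq nt_{j-1}$ recursively so that
\begin{equation}\label{sparse}
\Gamma\Big(\frac{\gamma t_j-1}{2c}\Big)\geq\frac{2cnt_{j-1}+2}\gamma .
\end{equation}
Put $J_j=[\gamma t_j,2cnt_j]$. We say that $J_j$ \emph{closes} the cone
$\mathcal C_2^+$ if $j$ is even, and the cone $\mathcal C_2^-$ if $j$ is odd.

Take smooth Lipschitz functions $\beta,\beta^+,\beta^-:\R\to[0,1]$ as follows.
The function $\beta$ equals one on $[-1,1]$ and vanishes outside $(-2,2)$. The
function $\beta^\pm$ vanishes on $(-\infty,1]$ and on the intervals that close
$\mathcal C_2^\pm$, and equals one at distance at least one from these sets.
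Define
\[
\chi(\xi)=1-\sum_\pm\beta\Big(\frac{\ell^\pm(\xi)}{\sigma\xi^2}\Big)
\beta^\pm(\xi^2),
\]
with $\chi=1$ for $\xi^2\leq1$. This function is smooth and Lipschitz, and takes
values in $[0,1]$. Property i), applied with $N=0$ in the form proved next, shows
that it also attains the value $0$.

\emph{Step 4. Proof of {\rm i)}.} Let $j\geq2$ be the largest index with
$\gamma t_j\leq2cT+1$. Choose the sign of the cone that $J_j$ does not close. By
Step 1, the path stays in the corresponding narrow cone for $M/\nu\leq t\leq T$,
and $\xi^2_t\leq2cT<\gamma t_{j+1}-1$. By \eqref{clock}, we therefore have
$\chi(\xi_t)=0$ whenever
\[
\max\{M/\nu,\,(2cnt_{j-1}+2)/\gamma\}\leq t\leq T .
\]
(Enlarging the $t_j$ if necessary, we may assume that this range is nonempty when
$M=0$.) Now \eqref{sparse} gives i).

\emph{Step 5. Proof of {\rm ii)}.} Choose $j$ with $t_j\geq\max\{M/\nu,T_0\}$,
and put $T_1=nt_{j+1}$. We claim that $\chi(\xi_t)=1$ on $(s,ns)$ for some
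$s\in[t_j,t_{j+1}]$.

Suppose that the path visits both cones $\mathcal C^\pm_2$ during $[t_j,T_1]$.
Then there are times $s<t$ in this interval at which it lies in different cones
and between which it lies in neither. By Step 2, $t\geq ns$, and the claim
follows. Otherwise the path misses one cone. One of $J_j,J_{j+1}$, say $J_i$,
closes the other cone. By \eqref{clock}, $\xi^2_t\in J_i$ for
$t\in[t_i,nt_i]$, so the claim holds with $s=t_i$.

The integer $T=\lfloor ns\rfloor$ lies in $[T_0,T_1]$ and satisfies \eqref{occ}.
\end{proof}

We now take
\begin{equation}\label{PiU}
\Pi=\{0\}\times\R^{d-1},\qquad U=[-R,R]\times\{0\}^{d-1},\qquad\theta_1=0 .
\end{equation}
This describes unconstrained trading in the stocks
$dS^i_t/S^i_t=\theta_i(V_t)dt+dW^i_t$, $2\leq i\leq d$. Only the drift of $W^1$
is uncertain, and we identify $u$ with its first coordinate.

\begin{proposition}\label{criterion}
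Assume \eqref{PiU} and the hypotheses of Lemma \ref{gauge}, and let $\nu$ and
$\chi$ be as in Lemma \ref{corridor}. Suppose that
$g=\lambda_0+\epsilon\chi(v_1,v_2)$ for constants $\lambda_0$ and
$\epsilon\in(0,1]$. Define $N$ by \eqref{path} with $\xi=(V^1,V^2)$, put
$M_T=\sup_{t\leq T}(|N_t|-\nu t)$, and suppose that
\begin{equation}\label{moment}
\sup_{u,T}E_{\QQ^u}\big[e^{(1+q)\epsilon M_T/\nu}\big]<\infty .
\end{equation}
Then there is $C=C(x,v)$ such that, for all $T$,
\begin{equation}\label{wbound}
-C\leq\ln w_T(x,v)-\lambda_0T\leq C+\Gamma(T),
\end{equation}
whereas $\cJ(\pi^0,u)\geq\lambda_0+(1-1/n)\epsilon$ for every scenario $u$.
\end{proposition}

\begin{proof}
The lower bound in \eqref{wbound} follows from \eqref{low}, since $\chi\geq0$.
For the upper bound, apply \eqref{up} with the constant scenario given by Lemma
\ref{corridor} i), and use \eqref{moment}.

Now fix $u$, and let $\Omega_T$ be the event \eqref{occ}. By \eqref{moment} there
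is $M$ with $\QQ^u(M_{T}\leq M)\geq1/2$ for all $T$. Lemma \ref{corridor} ii)
then gives $\sum_{T\geq T_0}\QQ^u(\Omega_T)\geq1/2$ for every $T_0$, where the
sum runs over integers. So the series diverges, and $\QQ^u(\Omega_T)\geq T^{-2}$
for infinitely many $T$. Inserting this in \eqref{low} completes the proof.
\end{proof}

\begin{remark}\label{tails}\rm
Suppose that $|N_t|\leq C(v)+\nu t/2+\sum_{i=1}^4|m^i_t|$, where the $m^i$ are
continuous $\QQ^u$-martingales that start at zero and have quadratic variation at
most $C't$. The exponential martingale inequality gives
\[
\QQ^u\Big(\sup_{t\leq T}\big(|m^i_t|-\nu t/8\big)>r\Big)\leq2e^{-\nu r/(4C')}.
\]
Hence \eqref{moment} holds for all $\epsilon$ below a bound that depends only on
$\delta$, $\nu$ and $C'$.
\end{remark}

\subsection{Market model I}

The first market has two stocks. One has a constant market price of risk, and the
other has a small one that depends on the factor.

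\begin{theorem}\label{modelI}
Let $0<R<a_1<qk$ and $n\geq2$, and let $\chi$ be given by Lemma \ref{corridor}
with $c=qk$. Consider the model \eqref{PiU} with $d=3$, $\xi=(v_1,v_2)$ and
\[
\eta(v)=-a_1\nabla\big(\jb\xi+\jb{v_3}\big),\qquad
\theta(v)=\Big(0,\ k,\ \sqrt{2\epsilon(1+\chi(\xi))/q}\Big).
\]
Put $\lambda_-=\frac q2\inf|\theta|^2$ and $\lambda_+=\frac q2\sup|\theta|^2$.
For all small $\epsilon>0$, estimate \eqref{wbound} holds with
$\lambda_0=\lambda_-$, while the myopic portfolio $\pi^0=\theta/(1-\delta)$
satisfies
\[
\lambda_+-\frac{\lambda_+-\lambda_-}n\leq\inf_u\cJ(\pi^0,u)
\leq\underline\Lambda\leq\overline\Lambda\leq\lambda_+ .
\]
\end{theorem}

\begin{proof}
Take $y_0=0$. Then $b=q\theta$ and $g=\frac q2|\theta|^2=\lambda_-+\epsilon\chi$,
so that $\lambda_+=\lambda_-+\epsilon$. Under $\QQ^u$, equation \eqref{path}
holds with $N$ equal to $\xi_0$ plus a planar Brownian motion. Apply Remark
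\ref{tails} and Proposition \ref{criterion}. The bound
$\overline\Lambda\leq\lambda_+$ follows from \eqref{up}.
\end{proof}

Here $-\eta$ is the gradient of a convex function, so \eqref{diss} holds with
$C_\eta=0$. Condition (H3) holds with $a=a_1-R>0$. Thus (P1) is valid for every
$C_\eta>0$, but can fail for $C_\eta=0$ in spite of uniform exponential
stability.

\subsection{Market model II}

Market model I requires $a<qK$. To reach $c_\delta K$ we need a bounded function
$y_0$ whose derivative in the direction $v_2$ is close to $\sqrt\delta K$ for
most of the time. We obtain it by adding two factors that rotate in phase with
$v_2$. The factor then advances along a helix, and $y_0$ is nearly constant along
this helix.

\begin{theorem}\label{modelII}
Let $0<a<c_\delta K$.

\noindent{\rm i)} For every sufficiently small $R>0$ and every $\Gamma$, there is
a model of the form \eqref{PiU} in $\MM(a,K)$, with $d=5$ and smooth bounded
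Lipschitz coefficients, such that \eqref{wbound} holds for a constant $\lambda_0$
and a bounded feedback portfolio $\pi^0$ satisfies
$\inf_u\cJ(\pi^0,u)>\lambda_0$. In particular, if $\Gamma(T)=o(T)$, then
\[
\lim_{T\to\infty}T^{-1}\ln w_T<\underline\Lambda ,
\]
and {\rm(P1)} fails.

\noindent{\rm ii)} There is a model in $\MM(a,K)$, with $d=5$, $\Pi=\R^5$,
$U=\{0\}$ and smooth bounded Lipschitz coefficients, in which $T^{-1}\ln w_T$ has
no limit. In this model {\rm(P2)} and {\rm(P3)} fail.
\end{theorem}

\begin{proof}
\emph{Step 1. Parameters.} Fix $k<K$ and $a_1$ with $a<a_1<c_\delta k$. Let
$R\leq a_1-a$ and $R^2\leq(K^2-k^2)/4$. For $\omega\in(0,1)$, consider on the
circle $\R/2\pi\mathbb Z$ the operator
\[
\mathcal S E=\tfrac12\omega^2E''-\omega^{3/2}\sin\psi\,E' .
\]
Its invariant density is proportional to $\exp(2\cos\psi/\sqrt\omega)$. The mean
$m_\omega$ of $\cos\psi$ under this density tends to one as $\omega\to0$. Fix
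$\omega$ so small that
\[
c:=c_\delta k\,m_\omega>a_1,\qquad12k\sqrt\omega/q\leq(K^2-k^2)/4 .
\]
Since $\cos\psi-m_\omega$ has mean zero, there is a smooth periodic function
$E_0$ with $\mathcal SE_0=\cos\psi-m_\omega$. Take $\nu$ and $\chi$ from Lemma
\ref{corridor} with $n=2$. We shall next choose a large $L\geq4$, and finally a
small $\epsilon$. Constants in $O(1/L)$ do not depend on $L$, $\epsilon$, $u$ or
$v$.

\emph{Step 2. The drift.} Write $\xi=(v_1,v_2)$ and
$v'=(v_3,v_4)=r(\cos\vartheta,\sin\vartheta)$. Let $\nabla'$ denote the gradient
in $v'$, and let $\psi=\omega v_2-\vartheta$. Take fixed smooth functions of
$r/L$, denoted $\zeta$ and $\bar\zeta$, with values in $[0,1]$ and such that
\begin{itemize}
\item $\zeta=1$ for $r\in[3L,5L]$, and $\zeta=0$ for $r\notin[2L,6L]$;
\item $\bar\zeta=1$ for $r\in[2L,6L]$, and $\bar\zeta=0$ for $r\notin[L,7L]$.
\end{itemize}
Define
\[
P=\frac k\omega\,\zeta\sin\psi,\qquad
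\Xi=S(\jb{v'}),\qquad S(\varrho)=\sqrt{L^2+(\varrho-4L)^2},
\]
and
\begin{align*}
\tilde\eta_2&=-a_1v_2/\jb\xi+c_\delta k\,\zeta\cos\psi,\\
\tilde\eta'&=-a_1\nabla'\Xi
+\omega\bar\zeta\,(\tilde\eta_2+\sqrt\omega\sin\psi)\,(-v_4,v_3).
\end{align*}
The drift of the factor is
\[
\eta=\Big(-a_1\frac\xi{\jb\xi},\ \ \tilde\eta'-c_\delta\nabla'P,\ \
-a_1\frac{v_5}{\jb{v_5}}\Big).
\]
It is smooth, bounded and Lipschitz. The rotation term is orthogonal to $v'$, the
function $v'\cdot\nabla'P$ is bounded, and $v'\cdot\nabla'\Xi\geq r-C_L$ for a
constant $C_L$. Hence $\eta(v)\cdot v\leq-a_1|v|+C_L'$. Since $a_1-R\geq a$,
condition (H3) holds.

For functions of $(v_2,v')$, set
\[
\tilde\cL\phi=\tfrac12\Delta\phi+\tilde\eta_2\partial_2\phi
+\tilde\eta'\cdot\nabla'\phi .
\]
On the support of $\zeta$, the drift of $\psi$ is
\[
\tilde\eta_2\partial_2\psi+\tilde\eta'\cdot\nabla'\psi
=\omega\tilde\eta_2-\omega(\tilde\eta_2+\sqrt\omega\sin\psi)
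=-\omega^{3/2}\sin\psi .
\]
There we also have $r\geq2L$ and $\nabla'\zeta=O(1/L)$, and the radial part of
$\tilde\eta'$ is bounded by $a_1$. Therefore, for each smooth periodic function
$E$,
\begin{equation}\label{phase}
\tilde\cL(\zeta E(\psi))=\zeta\,\mathcal SE(\psi)+O(1/L).
\end{equation}
In particular, $|\tilde\cL P|\leq2k\sqrt\omega$ for large $L$. Also
$|\nabla P|\leq k+O(1/L)$.

\emph{Step 3. The market price of risk.} Put $\lambda_0=3k\sqrt\omega$. For
$0<\epsilon\leq\min\{1,k\sqrt\omega\}$, define
\[
y_0=\sqrt\delta\,P,\qquad\theta=\nabla P+\theta_5e_5,\qquad
\theta_5=\Big(\frac2q\big(\lambda_0+\epsilon\chi(\xi)
-\sqrt\delta\,\tilde\cL P\big)\Big)^{1/2},
\]
where $e_5$ is the fifth unit vector. Then
$\frac q2\theta_5^2\in[k\sqrt\omega,6k\sqrt\omega]$. So $\theta$ is smooth,
bounded and Lipschitz, and $\theta_1=0$. For large $L$,
\[
|\theta+u|^2\leq(k+O(1/L))^2+12k\sqrt\omega/q+R^2\leq K^2,
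\]
and the model belongs to $\MM(a,K)$.

The identities $q+(1+q)\sqrt\delta=c_\delta$ and $(1+q)\delta=q$ turn \eqref{bg}
into
\[
b=c_\delta\nabla P+q\theta_5e_5,\qquad
g=\sqrt\delta\,\tilde\cL P+\tfrac q2\theta_5^2=\lambda_0+\epsilon\chi(\xi).
\]
Under every $\QQ^u$, the drift of $(V^2,V^3,V^4)$ is
$(\tilde\eta_2,\tilde\eta')$, which does not depend on $\epsilon$. Equation
\eqref{path} holds with
\begin{equation}\label{N}
N_t=\xi_0+\tilde W_t
+\Big(0,\ c_\delta k\int_0^t(\zeta\cos\psi-m_\omega)\,ds\Big),
\end{equation}
where $\tilde W$ is a planar $\QQ^u$-Brownian motion.

\emph{Step 4. The error term.} We write
\[
\zeta\cos\psi-m_\omega=\zeta(\cos\psi-m_\omega)-m_\omega(1-\zeta)
\]
and treat the two terms separately. It\^o's formula for $\zeta E_0(\psi)$ and
\eqref{phase} give
\begin{equation}\label{err1}
\Big|\int_0^t\zeta(\cos\psi-m_\omega)ds\Big|
\leq2\|E_0\|_\infty+O(1/L)\,t+|m_t|,
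\end{equation}
where $m$ is a stochastic integral whose integrand is bounded independently of
$u$, $v$ and $\epsilon$.

For the second term we claim that, with $c_0=\min\{1,a_1\}/4$,
\begin{equation}\label{Xi}
\tilde\cL\Xi\leq1/L-c_0(1-\zeta).
\end{equation}
Indeed, with $\varrho=\jb{v'}$,
\[
\tilde\cL\Xi=\frac{S''r^2}{2\varrho^2}+\frac12S'\Delta\varrho
-a_1\frac{(S')^2r^2}{\varrho^2},
\]
where $0\leq S''\leq1/L$, $|S'|\leq1$ and
$1/\varrho\leq\Delta\varrho\leq2/\varrho$. Since $S'\leq0$ for $\varrho\leq4L$,
the first two terms add up to at most $1/L$ everywhere. If $r\geq5L$, the last
term is at most $-a_1/4$. If $r\leq3L$, then $S'\leq-1/2$, and the last two terms
add up to at most
\[
-\frac1{4\varrho}-\frac{a_1r^2}{4\varrho^2}
\leq-c_0\frac{1+r^2}{\varrho^2}=-c_0 .
\]
This proves \eqref{Xi}. Since $\Xi\geq0$, It\^o's formula gives
\begin{equation}\label{err2}
0\leq c_0\int_0^t(1-\zeta)ds\leq\Xi(v)+t/L+m'_t,
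\end{equation}
where $m'$ is a stochastic integral with integrand bounded by one.

Fix $L$ so large that the estimates of Steps 2 and 3 hold, and that the terms
linear in $t$ in \eqref{err1} and \eqref{err2} contribute at most $\nu t/2$ to
\eqref{N}. By Remark \ref{tails}, condition \eqref{moment} then holds for small
$\epsilon$. Proposition \ref{criterion} proves i).

\emph{Step 5. Proof of {\rm ii)}.} Keep the parameters and the drift $\eta$
above, but take $U=\{0\}$ and $\Pi=\R^5$. Lemma \ref{gauge} still applies. Let
$\gamma=(c-a_1)/2$. Choose $s_j\uparrow\infty$ so that the intervals
$[\gamma s_j,2cjs_j]$ are at mutual distance at least one. Replace $\chi$ by a
smooth Lipschitz function $\bar\chi(v_2)\in[0,1]$ that equals $i_j$ on the $j$th
interval, where $i_j=0$ for even $j$ and $i_j=1$ for odd $j$. The estimates of
Steps 3 and 4 are unchanged. With $T_j=js_j$, the bound \eqref{clock} gives
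\[
\Big|\int_0^{T_j}\bar\chi(V^2_t)dt-i_jT_j\Big|\leq s_j+M_{T_j}/\nu .
\]
By \eqref{low}, \eqref{up} and \eqref{moment},
\[
T_j^{-1}\ln w_{T_j}-(\lambda_0+\epsilon i_j)\to0 .
\]
So $T^{-1}\ln w_T$ has no limit, and (P2) fails.

In this model $\pi^T_0=(\theta(v)+\nabla f(T,v))/(1-\delta)$. Suppose that it
converged for every $v$. By the compactness in Lemma \ref{finite},
$f(T,\cdot)-f(T,0)$ would converge in $C^2_{loc}$. Then
$f_t(T,0)=\cH[f(T,\cdot)](0)$ would converge, and so would $f(T,0)/T$. This
contradiction shows that (P3) fails.
\end{proof}

\begin{remark}\rm
In Theorems \ref{modelI} and \ref{modelII} i), the lower bounds use one bounded
portfolio and the upper bounds hold for all portfolios. These gaps therefore
persist in the smaller BMO class of \cite{LLL}. They also persist if $\Pi$ is
intersected with a large ball.
\end{remark}

\section{Conclusion}\label{conclusion}

For factor models satisfying (H1)--(H3), the inequality
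$a\geq K\sqrt\delta/(1-\sqrt\delta)$ is the exact condition on $(a,K)$ under
which the ergodic BSDE always describes the ergodic game, the long horizon robust
utility and the long horizon optimal portfolio. Below this threshold, arbitrarily
small uncertainty can separate the game from the finite horizon problems,
although the factor is exponentially stable in every scenario. Two questions
remain open. The examples that reach the threshold use five factors, and we do
not know the smallest possible number. They also use a rotating drift, and we do
not know whether the threshold is lower when the drift is a gradient.

\end{document}
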